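# Strong Branching on Dense Random MILPs Is Matrix Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) are known to be able to represent the strong branching (SB) scores of mixed-integer linear programs (MILPs). These existence theorems say neither what function the network has to compute nor how large it must be. We answer both questions for dense random MILPs with proportionally many constraints and variables. With high probability, the SB score of every integer variable is $\frac14\kappa_j^2f_j^2(1-f_j)^2+o(1)$, where $f_j$ is the fractional part of its LP value. Up to a common factor, the weights $\kappa_j$ are the Sinkhorn factors that make the entrywise square of the optimal basis matrix doubly stochastic. The same weights work simultaneously at all branch-and-bound nodes of depth at most $n^\gamma$, for some $\gamma>0$. Consequently, given the root LP solution, an explicit message-passing GNN with three channels and $O(\log(1/\delta))$ layers finds a variable whose SB score is within a factor $1-\delta-o(1)$ of the best. When the matrix entries have equal variances, SB reduces to most-fractional branching. The proof is a cavity analysis of unregularized linear programs with sub-Gaussian entries and a general variance profile.

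## 1. Introduction

**Strong branching (SB)** scores a fractional variable by solving the two linear programs (LPs) obtained by rounding it down and up. It is effective, but it needs two LP solves per candidate. This cost has motivated training GNNs to imitate it [13].

**The capacity of GNNs** for this task was studied by Chen, Liu, Chen, Wang and Yin [7]. They prove that message-passing GNNs (MP-GNNs) approximate SB on every distribution of "MP-tractable" MILPs, and that a second-order architecture needs no such restriction. They leave open how large the networks must be. Their experiment fits a network with 43 million parameters to MILPs with Gaussian costs, right-hand sides and matrix entries. This suggests a question about the target function itself:

$$\textit{On large random MILPs of this kind, what is the SB score, and what does it take to compute it?}\tag{1.1}$$

There is no evident reason to expect a formula. An SB gain is a change of order one in an optimal value of order $n$. Classical sensitivity analysis gives it only while the optimal basis stays fixed, and an LP has no Hessian in which to expand.

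**Related works and our contributions.** Zhou, Wang and Li [24] sharpened [7] by showing that subgraph GNNs suffice, again without a size bound. Small models sometimes predict SB about as well as GNNs do [4]. SB has been analyzed on structured problems such as vertex cover [11]. Branch-and-bound has been analyzed on random programs with few constraints [6, 10].

For random LPs with many constraints, the results of [1, 3, 21] determine the optimal value to leading order, which is too coarse to see an SB gain. The closest work in method is the leave-one-out, or cavity, analysis of regression estimators [12, 16]. It exploits the curvature of a loss or a penalty. For instance, the Lasso update formula of [16] rests on the squared loss and covers all but a vanishing fraction of the coordinates. SB has no such curvature to work with, and it takes a maximum over all coordinates.

Our contributions are as follows.

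- We determine, up to $o(1)$, the LP value after fixing any $n^\gamma$ variables to any values within their bounds. The increase is a separable quadratic. This yields every SB score at every node of depth at most $n^\gamma$.
- We identify the curvatures of this quadratic with the Sinkhorn scaling [19] of the squared optimal basis. They can therefore be computed, up to a common factor, without knowing the data distribution.
- We obtain an explicit MP-GNN for SB whose width and depth do not depend on the size of the MILP.

To our knowledge, no asymptotic formula for SB scores was previously known in this regime.

## 2. Preliminaries and problem setup

Let $G$ be the MILP

$$\min\ c^\top x\quad\text{s.t.}\quad Ax\circ b,\quad x\in X:=\prod_{j=1}^n[\ell_j,u_j],\quad x_j\in\mathbb Z\ \ (j\in I),$$

where $A\in\mathbb R^{m\times n}$. After negating rows we may assume $\circ\in\{\le,=\}^m$.

**The LP relaxation.** Its Lagrangian is $\mathcal L(x,y)=c^\top x+y^\top(Ax-b)$ on $X\times Y$. Here $Y=\prod_iY_i$, with $Y_i=[0,\infty)$ for an inequality and $Y_i=\mathbb R$ for an equality. Let $f^*$ be the optimal value and $(x^*,y^*)$ an optimal pair. Put

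$$s^*=b-Ax^*,\quad r^*=c+A^\top y^*,\quad T=\{i:s_i^*=0\},\quad B=\{j:\ell_j<x^*_j<u_j\}.$$

For fixed $A$ and for $(b,c)$ outside finitely many hyperplanes, a feasible relaxation is nondegenerate. That is, $(x^*,y^*)$ is unique, $A_{TB}$ is square and invertible, $y_i^*\ne0$ exactly for $i\in T$, and $r_j^*\neq0$ exactly for $j\notin B$.

For $J\subset\{1,\dots,n\}$ and $t\in\mathbb R^J$, let $\Phi_J(t)$ be the LP value when the bounds on $x_J$ are replaced by $x_J=t$.

**Definition 2.1 (Nodes and SB scores).** A *$k$-node* $G'$ arises from $G$ by shrinking the ranges of at most $k$ integer variables to nonempty intervals with integer endpoints. Following [7], let $x^*(G')$ be its minimum-norm LP optimum. For $j\in I$, the score $\mathrm{SB}(G')_j$ is the product of the two increases in LP value caused by imposing $x_j\le\lfloor x^*(G')_j\rfloor$ and $x_j\ge\lceil x^*(G')_j\rceil$. For $j\notin I$ the score is $0$.

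Every branch-and-bound node of depth at most $k$ is a $k$-node.

**MP-GNNs** keep a state for each constraint and each variable. A layer updates each state from a sum of messages. A message is a continuous function of a neighbor's state and of $A_{ij}$, and vanishes when $A_{ij}=0$. A final map returns one number per variable [7].

**Assumption 2.2 (Dense random MILPs).** For a constant $K\ge1$:

(a) $n/K\le m\le Kn$. The data $\circ,\ell,u,I$ are deterministic, with $|\ell_j|,|u_j|\le K$, $u_j-\ell_j\ge1/K$ and $|I|\ge n/K$. Integer variables have integer bounds.

(b) The entries $A_{ij}$ are independent and centered, with sub-Gaussian norm at most $K/\sqrt n$ and variances $S_{ij}\ge1/(Kn)$.

(c) $b=\bar b+g$ and $c=\bar c+h$, where $\bar b,\bar c$ are deterministic with entries in $[-K,K]$. The vectors $g,h$ are standard Gaussian, and $A,g,h$ are independent.

(d) With probability at least $1-K/n$, the relaxation is feasible for every right-hand side $b'$ with $\|b'-b\|\le\sqrt n/K$.

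This is a large-size version of the generator in [7, Appendix E], with bounded variable ranges and with rows scaled so that $b_i$ and $(Ax)_i$ have the same order. Gaussian entries that are independently kept with a constant probability satisfy (b). Almost surely all $b_i$ and $c_j$ are distinct, so these MILPs are MP-tractable.

Condition (d) keeps the relaxation away from infeasibility. The next result, proved in Appendix D, verifies it in two settings. The second allows any ratio $m/n$.

**Proposition 2.3.** *Let (b) and the conditions on $\ell,u$ hold with a constant $K_0$, let $m\le K_0n$, and let $b=\bar b+g$. There are $\alpha_0,\beta_0,K>0$, depending only on $K_0$, such that (d) holds in each of the following cases:*

1. *$m\le\alpha_0n$ and $\|\bar b\|_\infty\le K_0$;*
2. *all rows are inequalities, $[-1,1]^n\subset X$, and $\min_i\bar b_i\ge\beta_0$.*

## 3. Main results

Throughout this section Assumption 2.2 holds and $n\ge n_0(K)$. The constants $\gamma>0$ and $C$ depend only on $K$.

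### 3.1. SB gains are quadratic and additive

Define

$$\kappa_j=-\sum_iS_{ij}\,g_i\,y_i^*,\qquad q_j(t)=r_j^*(t-x_j^*)+\frac{\kappa_j}2(t-x_j^*)^2 .\tag{3.1}$$

**Theorem 3.1.** *With probability at least $1-n^{-\gamma}$, all $\kappa_j$ lie in $[1/C,C]$, and*

$$\Big|\Phi_J(t)-f^*-\sum_{j\in J}q_j(t_j)\Big|\le n^{-\gamma}$$

*simultaneously for all $J$ with $|J|\le n^\gamma+1$ and all $t\in\prod_{j\in J}[\ell_j,u_j]$.*

The proof is in Appendix A and has two main ideas. First, every near-optimal primal or dual point is close to the optimum. Cheap directions must lie near the approximate kernel of the basis, so there are few of them, and a switching argument shows that each is blocked by many constraints. This lets us compare the LP with a slightly regularized problem.

Second, fixing variables shifts $b$ by a combination of columns of $A$, and the Gaussian part of $b$ hides this shift. The columns can then be treated as independent of the shifted problem.

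Write $\varphi(t)=(t-\lfloor t\rfloor)(\lceil t\rceil-t)$. The following theorem is proved in Appendix B.

**Theorem 3.2.** *With probability at least $1-n^{-\gamma}$, every $n^\gamma$-node $G'$ satisfies:*

(a) *$\big|\mathrm{SB}(G')_j-\frac14\kappa_j^2\,\varphi(x^*(G')_j)^2\big|\le n^{-\gamma}$ for all $j\in I$.*

(b) *$x^*(G')$ is within $n^{-\gamma}$, in every coordinate, of the projection of $x^*$ onto the box of $G'$.*

(c) *$\max_j\mathrm{SB}(G')_j\ge1/C$, and the LP value of $G'$ is smaller than the optimal value of $G$.*

By (c), the error in (a) is small relative to the best score. Moreover, none of these nodes can be pruned, so the theorem describes at least $2^{\lfloor n^\gamma\rfloor}$ nodes of any plain branch-and-bound tree for $G$.

### 3.2. The curvatures are Sinkhorn weights of the optimal basis

Formula (3.1) involves $S$ and $\bar b$, which a solver does not know. They can be eliminated. Starting from $\kappa^{(0)}=(1,\dots,1)$, iterate

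$$\tau_i^{(\nu)}=\sum_{j\in B}\frac{A_{ij}^2}{\kappa_j^{(\nu)}},\qquad \kappa_j^{(\nu+1)}=\sum_{i\in T}\frac{A_{ij}^2}{\tau_i^{(\nu)}}.\tag{3.2}$$

This is Sinkhorn's iteration. At a fixed point, the matrix $\big(A_{ij}^2/(\tau_i\kappa_j)\big)_{i\in T,j\in B}$ is doubly stochastic.

**Theorem 3.3.** *With probability at least $1-n^{-\gamma}$, the iterates (3.2) stay in $[1/C,C]$ and converge, and for every $\nu\ge0$ there is $\rho_\nu\in[1/C,C]$ with*

$$\max_j\big|\rho_\nu\kappa_j^{(\nu)}-\kappa_j\big|\le Ce^{-\nu/C}+n^{-\gamma}.$$

The proof is in Appendix C. Informally, a variable is held in place by the tight rows that contain it, while a tight row can yield through the basic variables that it contains. Equations of this form also govern the variances in approximate message passing [18] and the spectra of non-Hermitian matrices with a variance profile [9]. Here the submatrix $A_{TB}$ is selected by the optimization, so its entries are not independent.

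### 3.3. A three-channel MP-GNN imitates SB

We supply $x_j^*$, $\mathbf 1\{j\in B\}$ and $\mathbf 1\{i\in T\}$ as input features. The theoretical model of [7] omits such features. They are available whenever a solver branches, and the network of [13] uses them.

**Corollary 3.4.** *For each $\delta\in(0,1/2)$ there is an MP-GNN $F$, depending only on $K$ and $\delta$, with states of dimension at most three and at most $C\log(1/\delta)$ layers, that has the following property. With probability at least $1-Cn^{-\gamma}$, there is $\rho\in[1/C,C]$ such that*

$$\|\rho F(G)-\mathrm{SB}(G)\|_\infty\le\delta+Cn^{-\gamma},$$

*and every maximizer $j$ of $F(G)$ satisfies $\mathrm{SB}(G)_j\ge(1-\delta-Cn^{-\gamma})\max_{j'}\mathrm{SB}(G)_{j'}$.*

The network runs (3.2) and outputs $\frac14(\kappa_j^{(\nu)}\varphi(x_j^*))^2$ for $j\in I$.

### 3.4. Practical insights

**Complexity.** In this model, $O(\mathrm{nnz}(A)\log(1/\delta))$ arithmetic operations replace the $\Theta(n)$ LP solves of full SB. By Theorem 3.2, the weights computed at the root can be reused down to depth $n^\gamma$.

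**Homogeneous generators are weak tests of imitation.** If $S_{ij}$ does not depend on $j$, as in the generator of [7], then all $\kappa_j$ are equal. The most fractional variable then has an asymptotically maximal SB score. On practical instances, by contrast, most-fractional branching performs about as poorly as random branching [2].

**The shape of the gains.** Moving a basic variable by $d$ raises the LP value by about $\kappa_jd^2/2$, whereas pseudocosts [2] extrapolate linearly in $d$. On the other hand, gains do not depend on earlier branchings on other variables. The abstract model of Le Bodic and Nemhauser [15] postulates such fixed gains, and Theorem 3.1 derives them near the top of the tree.

## 4. Conclusion

On dense random MILPs, SB is most-fractional branching reweighted by a matrix scaling of the optimal basis. A very small MP-GNN computes it, which answers (1.1).

The results are asymptotic, the exponent $\gamma$ is small and has not been optimized, and we report no experiments. Sparse matrices and matrices with nonzero mean, such as those of set covering, are not covered. Finally, accurate scores need not give similar tree sizes [8], and we make no claim below depth $n^\gamma$.

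## Appendix A. Proof of Theorem 3.1

### A.1. Conventions and standard tools

Constants $C$ depend only on $K$ and may change from line to line, and $n$ is large. We write $\alpha\approx\beta$ if $|\alpha-\beta|\le Cn^{-1/C}$ uniformly in all free indices. An event holds *w.h.p.* if its probability is $\approx1$. It suffices to prove the theorems in these terms and to choose $\gamma$ at the end.

Let $\mathbb P_A$ and $\mathbb E_A$ denote conditioning on $A$. At each stage, $\mathcal E$ is the intersection of the w.h.p. events obtained so far. By Markov's inequality, $\mathbb P_A[\mathcal E]\approx1$ w.h.p., and we consider only such $A$.

We use the following facts from [23]. In the first two, $v$ has independent centered entries of sub-Gaussian norm at most $K/\sqrt n$.

- For fixed $w$, the variable $v^\top w$ has sub-Gaussian norm at most $C\|w\|/\sqrt n$.
- (Hanson–Wright) For fixed $M$, the form $v^\top Mv$ deviates from its mean by more than $t$ with probability at most $2\exp(-\min\{n^2t^2/\|M\|_F^2,\ nt/\|M\|\}/C)$.
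- A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $Ce^{-t^2/C}$. The same holds for a convex $1$-Lipschitz function of independent variables in $[-1,1]$ (Talagrand).

W.h.p., the event in Assumption 2.2(d) holds together with the standard bounds

$$\|A\|\le C,\quad |A_{ij}|\le\frac{\log n}{\sqrt n},\quad \|g\|,\|h\|\le C\sqrt n,\quad \|(g,h,A^\top g,Ah)\|_\infty\le C\sqrt{\log n}.\tag{A.1}$$

Then $\Gamma(d):=\max_{x\in X}d^\top(b-Ax)$ is $C\sqrt n$-Lipschitz. A feasible point for $b'=b-\sqrt n\,d/(K\|d\|)$ shows that

$$\Gamma(d)\ge\sqrt n\,\|d\|/K\qquad(d\in Y).\tag{A.2}$$

The dual function $D(y)=\min_{x\in X}\mathcal L(x,y)$ satisfies $D(y)\le Cn-\Gamma(y)$, and $f^*\ge-Cn$. Hence $\|y^*\|\le R\sqrt n/2$ for a constant $R\ge K$. Put $Y_R=\{y\in Y:\|y\|\le R\sqrt n\}$ and

$$P(x)=\max_{y\in Y_R}\mathcal L(x,y)=c^\top x+R\sqrt n\,\mathrm{viol}(x),$$

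where $\mathrm{viol}(x)$ is the Euclidean norm of the vector of constraint violations. Fix

$$\theta=n^{-1/200},\qquad\varepsilon=\theta^{20}=n^{-1/10},\qquad\lambda=\varepsilon/R^2 .$$

Call $x\in X$ *near-optimal* if $P(x)\le f^*+\varepsilon n$. Call $y\in Y_R$ *near-optimal* if $D(y)\ge f^*-\varepsilon n$.

Let $(\hat x,\hat y)$ be the saddle point of $\mathcal L+\frac\lambda2(\|x\|^2-\|y\|^2)$ on $X\times Y_R$, which exists for all data. Each regularizer is at most $\varepsilon n/2$, so $P(\hat x)-D(\hat y)\le\varepsilon n$. Thus $\hat x$ and $\hat y$ are near-optimal on $\mathcal E$.

If $(x',y')$ is the corresponding saddle point for data $(A',b',c')$, strong monotonicity gives

$$\lambda\|(\hat x,\hat y)-(x',y')\|\le\|c-c'+(A-A')^\top y'\|+\|b-b'-(A-A')x'\|.\tag{A.3}$$

Define

$$\tau_i=-\sum_jS_{ij}h_jx_j^*,\qquad\bar\tau_i=-\sum_jS_{ij}\mathbb E_A[h_j\hat x_j],\qquad\bar\kappa_j=-\sum_iS_{ij}\mathbb E_A[g_i\hat y_i].$$

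By Cauchy–Schwarz, these quantities and $\kappa_j$ are $O(1)$ on $\mathcal E$. Moreover, w.h.p.,

$$-\sum_jS_{ij}h_j\hat x_j=\bar\tau_i+O(n^{-1/3}),\qquad-\sum_iS_{ij}g_i\hat y_i=\bar\kappa_j+O(n^{-1/3}).\tag{A.4}$$

To see this, project the explicit factors $h,g$ onto the ball of radius $C\sqrt n$, which has an exponentially small effect. By (A.3) the sums become $Cn^{-2/5}$-Lipschitz in $(g,h)$, and Gaussian concentration applies.

### A.2. Near-optimal primal points are close to the optimum

The first lemma is a margin estimate of the kind used in smoothed analysis [20].

**Lemma A.1.** *Let $\|A\|\le C$ and $0<\eta<1/K$. For each of the quantities $|y_i^*|$, $s_i^*$, $|r_j^*|$, $x_j^*-\ell_j$ and $u_j-x_j^*$, the event that the LP is feasible and the quantity lies in $(0,\eta]$ has $\mathbb P_A$-probability at most $C\eta$.*

*Proof.* If $y_i^*\ne0$, then $(x^*,y^*)$ is also the unique optimal pair of the LP in which row $i$ is an equality. In that LP, adding $tA_{i\cdot}^\top$ to $c$ changes $y_i^*$ by $-t$. The event therefore meets each line parallel to $A_{i\cdot}^\top$ in a set of diameter at most $C\eta$, which bounds its Gaussian measure.

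The other cases are the same. For $s_i^*$, delete row $i$ and shift $b_i$. For $r_j^*$, fix $x_j$ at one of its two bounds and shift $c_j$. For $x_j^*$, delete its bounds and shift $b$ along $A_{\cdot j}$. ∎

In particular, w.h.p. at most $\theta^4n$ of these quantities lie in $(0,\theta^5]$.

**Lemma A.2.** *W.h.p., every square submatrix of $A$ has at most $C\theta^4n$ singular values below $\theta^4$.*

*Proof.* Put $\sigma=\theta^4$ and $p=\lceil\sigma n\rceil$. Fix a $k\times k$ submatrix with $k>p$ and singular values $\sigma_i$, and delete $p$ of its columns. By Hanson–Wright, with probability $1-2ne^{-p/C}$ every remaining column has squared distance at least $p/(2Kn)$ from the span of the others.

The inverse squares of these distances and the inverse squares of the singular values of the remaining matrix have the same sum [22, Lemma A.4]. That matrix thus has at most $8K\sigma n$ singular values below $2\sigma$. By interlacing, $Z=\sum_i(1-\sigma_i/2\sigma)_+$ satisfies $\mathbb EZ\le C\sigma n$.

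Following [14], write

$$2\sigma Z=2\sigma k-\sum_i\sigma_i+\sum_i(\sigma_i-2\sigma)_+.$$

Both sums are convex and $\sqrt n$-Lipschitz in the entries. Condition on all $|A_{ij}|\le n^{-1/2}\log n$, which preserves independence and at most doubles $\mathbb EZ$. By Talagrand's inequality, each sum is within $\sigma^2n$ of its mean except with probability $\exp(-n^{1.9})$. A union bound gives $Z\le C\sigma n$ for all of the at most $2^{m+n}$ submatrices. At most $2Z$ singular values lie below $\sigma$. ∎

We treat the primal and the dual together. Each is a linear system in a vector $z$, with a set $\mathcal F$ of *free* coordinates.

| | $z$ | $H$ | system | $\mathcal F$ |
|---|---|---|---|---|
| primal | $(x,s)$ | $[A,\ \mathrm{Id}]$ | $Hz=b$ | $x_B,\ s_{T^c}$ |
| dual | $(r,y)$ | $[\mathrm{Id},\ -A^\top]$ | $Hz=c$ | $r_{B^c},\ y_T$ |

Each free coordinate $z_k^*$ lies in an open interval $Q_k$. This interval is $(\ell_j,u_j)$ for $x_j$, $(0,\infty)$ for $s_i$, and the interior of $Y_i$ for $y_i$. For $r_j$ it is $(0,\infty)$ if $x_j^*=\ell_j$ and $(-\infty,0)$ if $x_j^*=u_j$.

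Let $\Lambda=\beta\sqrt{\log n}$, where $\beta=\beta(K)\in(0,1)$ is chosen below. Given a direction $\Delta$, call $k\in\mathcal F$ *exposed* if $|\Delta_k|\ge3\theta$ and $z_k^*+\Lambda\,\mathrm{sign}(\Delta_k)\notin Q_k$.

**Lemma A.3.** *W.h.p. the following holds in both cases. Suppose that $H\Delta=0$, $\|\Delta\|\le n$, and*

1. *$|\Delta_k|\le\theta^9$ for all but $2\theta^4n$ indices $k\notin\mathcal F$;*
2. *$\sum_{k\in\mathcal F}\mathrm{dist}(z_k^*+\Delta_k,Q_k)\le\theta^5n$.*

*Then at most $2\theta n$ coordinates are exposed.*

*Proof.* Condition on $A$ with $\|A\|\le C$ satisfying Lemma A.2. In the primal case also condition on $c$ and put $\omega=g$. In the dual case condition on $b$ and put $\omega=h$.

A *basis* consists of sets $T,B$, where $T$ contains all equality rows and $A_{TB}$ is invertible, together with a choice of bound for each $j\notin B$. It determines $\mathcal F$, the box $Q=\prod_kQ_k$, the square matrix $M=H_{\cdot\mathcal F}$, and a basic solution $z_{\mathcal F}=z^\circ+M^{-1}\omega$.

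Optimality of a basis consists of a primal and a dual condition. One of them is decided by our conditioning, and we keep only the bases that satisfy it strictly. For these, the events $\{z_{\mathcal F}\in Q\}$ are disjoint, because each says that its basis is the unique optimal one. Fix such a basis and let $p=\lceil\theta^3n\rceil$.

**A small net.** The matrix $M$ is block triangular, with one identity block and one block $A_{TB}$ or $-A_{TB}^\top$ on the diagonal. It therefore has at most $C\theta^4n$ singular values below $\theta^4/C$. Let $V_0$ be the span of their right singular vectors, and let $M^+$ invert $M$ on the remaining singular directions.

If $E$ is the exceptional set in condition 1, then $\|M\Delta_{\mathcal F}+H_{\cdot E}\Delta_E\|\le C\theta^9\sqrt n$. Hence $\Delta_{\mathcal F}$ is within $C\theta^5\sqrt n$ of the space $V_0+M^+H_{\cdot E}\mathbb R^E$, which has dimension at most $C\theta^4n$.

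Take a net of the ball of radius $2n$ in each of these spaces. Their union $\mathcal N$ does not depend on $\omega$ and approximates every admissible $\Delta_{\mathcal F}$ within $C\theta^5\sqrt n$. Its size is at most $\exp(C\theta^4n\log n)\le e^{p/2}$.

**Each net direction is blocked.** Fix $d\in\mathcal N$. Consider the indices $k$ such that $|d_k|\ge2\theta$ and $Q_k$ has a finite endpoint $e_k$ in the direction of $d_k$. Call such an index *near* if $|z_k-e_k|\le\Lambda$, and *very near* if $|z_k-e_k|\le\theta$.

Let $\mathcal B$ be the event that $z_{\mathcal F}\in Q$, that $\|M^\top\omega\|_\infty\le C\sqrt{\log n}$, that at least $\theta n$ indices are near, and that fewer than $p$ are very near. For a $p$-set $U$, let $\mathcal B_U$ be the part of $\mathcal B$ on which every $k\in U$ is near but not very near. Each point of $\mathcal B$ lies in at least $(4\theta^2)^{-p}$ of the sets $\mathcal B_U$.

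Map $\mathcal B_U$ into $Q$ by

$$z_k\mapsto e_k+(\theta/\Lambda)(z_k-e_k)\qquad(k\in U).$$

The Jacobian is $(\theta/\Lambda)^p$. The vector $\omega$ moves by $Mv$, where $v$ has $p$ nonzero entries of size at most $\Lambda$. The Gaussian density is thus multiplied by

$$\exp(-v^\top M^\top\omega-\|Mv\|^2/2)\ge n^{-C\beta p}.$$

An image point has fewer than $2p$ very near indices, and these include $U$. So it lies in at most $4^p$ of the images. Double counting gives

$$\mathbb P[\mathcal B]\le(16\,\theta\Lambda n^{C\beta})^p\,\mathbb P[z_{\mathcal F}\in Q]\le e^{-p}\,\mathbb P[z_{\mathcal F}\in Q],$$

once $\beta$ is chosen with $C\beta\le1/400$. Summing over $d$ and over bases, the probability that any event $\mathcal B$ occurs is at most $e^{-p/2}$.

**Conclusion.** Suppose that $\Delta$ has more than $2\theta n$ exposed coordinates, and let $d\in\mathcal N$ approximate $\Delta_{\mathcal F}$. The two vectors differ by more than $\theta$ in at most $C\theta^8n$ places, so at least $\theta n$ indices are near. By (A.1), $\|M^\top\omega\|_\infty\le C\sqrt{\log n}$. Since $\mathcal B$ fails, at least $p$ indices are very near, and so $\sum_k\mathrm{dist}(z_k^*+d_k,Q_k)\ge\theta^4n$. Condition 2 bounds this sum by $C\theta^5n$, a contradiction. ∎

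**Lemma A.4.** *W.h.p., every near-optimal $x$ satisfies $\|x-x^*\|\le n^{1/2-1/500}$.*

*Proof.* Let $s=b-Ax$. Complementary slackness gives

$$P(x)-f^*=\sum_{j\notin B}|r_j^*||x_j-x_j^*|+y^{*\top}s+R\sqrt n\,\mathrm{viol}(x).$$

Since $\|y^*\|\le R\sqrt n/2$, the sum of the last two terms is at least $\sum_{i\in T}|y_i^*||s_i|$. It is also at least $\frac12R\sqrt n\,\mathrm{viol}(x)$.

Take $\Delta=(x-x^*,s-s^*)$. At most $\varepsilon n/\theta^{14}$ non-free coordinates have both a multiplier larger than $\theta^5$ and $|\Delta_k|>\theta^9$. With Lemma A.1 this gives condition 1 of Lemma A.3. Condition 2 follows from $\mathrm{viol}(x)\le C\varepsilon\sqrt n$.

As $\Lambda\ge2K$, every $j\in B$ with $|x_j-x_j^*|\ge3\theta$ is exposed. So $x$ and $x^*$ differ by at most $3\theta$ outside $C\theta n$ coordinates, and $\|x-x^*\|^2\le C\theta n$. ∎

### A.3. A cavity lemma

Let $N\in\{m,n\}$. Let $\Omega\subset\mathbb R^N$ be a nonempty compact convex subset of the ball of radius $R\sqrt n$, and let $\psi$ be continuous and concave on $\Omega$. Put

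$$W(z)=\max_{w\in\Omega}\{\psi(w)+z^\top w\},\qquad\tilde w(z)=\operatorname*{argmax}_{w\in\Omega}\Big\{\psi(w)+z^\top w-\frac\lambda2\|w\|^2\Big\}.$$

The function $W$ is convex, and $\tilde w$ is $\lambda^{-1}$-Lipschitz. Fix $a\in(0,1/500]$ and put $k_a=n^{a/10}$. Call $z$ *stable* if every maximizer in the definition of $W(z)$ is within $2n^{1/2-a}$ of $\tilde w(z)$.

Let $\omega$ be standard Gaussian in $\mathbb R^N$. Independently, let $V=(v_1,\dots,v_k)$, with $k\le k_a$, have independent centered entries of sub-Gaussian norm at most $K/\sqrt n$. Write $\Sigma_j=\mathbb Ev_jv_j^\top$.

**Lemma A.5.** *Fix a constant $C_0$. Outside an event of probability $\exp(-n^{a/2})$, the following holds. If $\|V\|\le C_0$, $\|\omega\|\le C_0\sqrt n$, and $\omega+Vt$ is stable whenever $\|t\|_\infty\le k_a$, then for all such $t$,*

$$\Big|W(\omega+Vt)-W(\omega)-\sum_jt_j\,v_j^\top\tilde w(\omega)-\frac12\sum_jt_j^2\,\omega^\top\Sigma_j\tilde w(\omega)\Big|\le n^{-a/4}.$$

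*Proof.* Call a pair $(z,V)$ *typical* if $W$ and $\tilde w$ are differentiable at $z$ and, for all $j,j'$,

$$|v_j^\top(\nabla W(z)-\tilde w(z))|\le n^{(a-1)/2}\|\nabla W(z)-\tilde w(z)\|,\tag{A.5}$$

$$|v_j^\top\nabla\tilde w(z)v_{j'}-\mathbf 1\{j=j'\}\,z^\top\Sigma_j\tilde w(z)|\le2n^{-1/3}.\tag{A.6}$$

**The pair $(\omega,V)$ is typical.** Differentiability holds almost surely. Each inequality (A.5) fails with probability at most $2\exp(-n^a/C)$. By Hanson–Wright, $v_j^\top\nabla\tilde w\,v_{j'}$ is within $n^{-1/3}$ of $\mathbf 1\{j=j'\}\operatorname{tr}(\Sigma_j\nabla\tilde w)$ except with probability $2\exp(-n^{2/15}/C)$.

To replace the trace, we use an exponential form of the second-order Stein estimate [5], obtained by a change of variables as in [17]. If $U$ is $\frac12$-Lipschitz, then $z\mapsto z+U(z)$ is a bi-Lipschitz bijection, so

$$\mathbb E\big[\det(\mathrm{Id}+\nabla U(\omega))\,e^{-\omega^\top U(\omega)-\|U(\omega)\|^2/2}\big]=1 .$$

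Also $\log\det(\mathrm{Id}+\nabla U)\ge\operatorname{tr}\nabla U-\|\nabla U\|_F^2$. Take $U=\pm n^{2/5}\Sigma_j\tilde w$. This map is $Cn^{-1/2}$-Lipschitz, and $\|U\|,\|\nabla U\|_F\le C$. Hence

$$\mathbb E\exp\big(n^{2/5}\,|\operatorname{tr}(\Sigma_j\nabla\tilde w(\omega))-\omega^\top\Sigma_j\tilde w(\omega)|\big)\le C.$$

Altogether, $(\omega,V)$ is typical except with probability $\exp(-n^a/C)$.

**Shifted pairs are typical.** For fixed $t$ and any measurable set $\mathcal A$, the Gaussian density ratio and Cauchy–Schwarz give

$$\mathbb P[(\omega+Vt,V)\in\mathcal A,\ \|V\|\le C_0]\le e^{C_0^2\|t\|^2/2}\,\mathbb P[(\omega,V)\in\mathcal A]^{1/2}.\tag{A.7}$$

Here $\|t\|^2\le n^{3a/10}$. Put $z_\alpha=\omega+\alpha Vt$. By Fubini and Markov, outside an event of probability $\exp(-n^a/C)$, either $\|V\|>C_0$ or the set of $\alpha\in[0,1]$ with $(z_\alpha,V)$ atypical has measure at most $n^{-2}$. A union bound makes this hold for all $t$ in a grid of mesh $n^{-2}$, which has at most $\exp(Ck_a\log n)$ points.

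**Integration.** Fix a grid point $t$. Both $W(z_\alpha)$ and $\tilde w(z_\alpha)$ are Lipschitz in $\alpha$, and atypical $\alpha$ contribute $O(1/n)$ to the integrals below. The Lipschitz bound on $\tilde w$ gives

$$|z_\alpha^\top\Sigma_j\tilde w(z_\alpha)-\omega^\top\Sigma_j\tilde w(\omega)|\le C\|t\|n^{-2/5}\le n^{-1/3}.$$

Integrating (A.6) therefore yields

$$(Vt)^\top\tilde w(z_\alpha)=(Vt)^\top\tilde w(\omega)+\alpha\sum_jt_j^2\,\omega^\top\Sigma_j\tilde w(\omega)+O(k_a^4n^{-1/3}).$$

At typical $\alpha$, stability and (A.5) show that $\frac d{d\alpha}W(z_\alpha)$ differs from the left side by at most $2k_a^2n^{-a/2}$. A second integration proves the expansion on the grid, with error $O(n^{-3a/10})$. Both $W(\omega+Vt)$ and the quadratic are $Cn$-Lipschitz in $\|t\|_\infty$, so the expansion extends to all $t$. ∎

We will read off slopes with an elementary observation.

**Slope rule.** Suppose that a function on $[t_0-1,t_0+1]$ attains its maximum or minimum at $t_0$, and is uniformly within $\eta\le1$ of a quadratic $p$ with $|p''|\le C$. Then $|p'(t_0)|\le C\sqrt\eta$. This follows by comparing the values at $t_0$ and $t_0\pm\sqrt\eta$.

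### A.4. Removing a constraint

Let $P_i$ be the function $P$ with row $i$ omitted. Let $\tilde x^i$ minimize $P_i+\frac\lambda2\|\cdot\|^2$ on $X$, and put $\xi_i=A_{i\cdot}\tilde x^i$. The vector $\tilde x^i$ does not depend on $(A_{i\cdot},g_i)$. Hence $\xi_i$ has sub-Gaussian norm $O(1)$, and it is independent of $g_i$ given $A$. We write $\Pi$ for projection onto an interval.

**Lemma A.6.** *W.h.p., for all $i$,*

$$\tau_i\approx\bar\tau_i\ge1/C,\qquad y_i^*\approx y_i^\circ:=\Pi_{Y_i}\big((\xi_i-b_i)/\bar\tau_i\big).$$

*Moreover, w.h.p.,*

$$\sum_i\mathbb P_A[\xi_i-b_i\ge2]\ge n/C,\qquad\frac1n\sum_i(y_i^*)^2\mathbf 1\{|y_i^*|>\Lambda\}\approx0.\tag{A.8}$$

*Proof.* Let $a=1/500$ and consider the concave function

$$\Psi_i(t)=\min_{x\in X}\{P_i(x)+t(A_{i\cdot}x-b_i)\}.$$

Condition on the other rows and their right-hand sides. Then $\Psi_i(t)=-tb_i-W(\omega+Vt)$, with $\Omega=X$, $\psi(x)=h^\top x-P_i(x)$, $\omega=-h$ and $V=-A_{i\cdot}^\top$. The function $\psi$ does not depend on $h$.

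**Stability.** Let $|t|\le k_a$, and let $x$ be a minimizer in $\Psi_i(t)$ or in its regularized version. W.h.p., $|A_{i\cdot}x|\le n^{1/4}$ for all such $i,t,x$. For $t=\pm k_a$ this follows from the sub-Gaussian tail and (A.7). For other $t$ it follows because $A_{i\cdot}x$ is monotone in $t$.

Comparison with $x^*$ gives $P_i(x)\le f^*+Ck_a\sqrt n+\varepsilon n/2$. Also $P(x)\le P_i(x)+R\sqrt n|A_{i\cdot}x-b_i|$. So $x$ is near-optimal, and Lemma A.4 gives stability together with $\|\tilde x^i-x^*\|\le n^{1/2-a}$.

**Expansion.** By Lemma A.4 and (A.4), both $\tau_i$ and $-\sum_jS_{ij}h_j\tilde x_j^i$ equal $\bar\tau_i+O(n^{-a})$. Lemma A.5 now gives, for all $i$,

$$\Psi_i(t)\approx\Psi_i(0)+t(\xi_i-b_i)-\bar\tau_it^2/2\qquad(|t|\le k_a).\tag{A.9}$$

Testing $x=x^*$ gives $\Psi_i(t)+ts_i^*\le f^*$ for all $t$. Equality holds at $t=y_i^*$, since $\Psi_i(y_i^*)\ge D(y^*)=f^*$ and $y_i^*s_i^*=0$. By the slope rule,

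$$\xi_i-b_i\approx\bar\tau_iy_i^*-s_i^*\qquad\text{whenever }|y_i^*|\le k_a-1.\tag{A.10}$$

This covers all but $Cn/k_a^2$ rows.

**Lower bound on $\bar\tau_i$.** Equation (A.10) says that $\xi_i\approx\bar\tau_iy_i^*+A_{i\cdot}x^*$, and we have $\|y^*\|,\|Ax^*\|\le C\sqrt n$. So on $\mathcal E$ at least $3m/4$ rows have $|\xi_i|\le C$. Thus $\sum_i\mathbb P_A[|\xi_i|\le C]\ge m/2$, and the independence of $g_i$ gives the first part of (A.8).

A row covered by (A.10) with $\xi_i-b_i\ge2$ has $\bar\tau_iy_i^*\ge1$. On $\mathcal E$ there are at most $R^2n\max_i\bar\tau_i^2$ such rows. Comparing with (A.8) gives $\max_i|\bar\tau_i|\ge1/C$.

The point $\hat x$ minimizes $c^\top x$ plus a function that does not involve $c$. So $\hat x_j$ is nonincreasing in $h_j$, and $-\mathbb E_A[h_j\hat x_j]\ge0$. Since all $S_{ij}$ are of order $1/n$, the numbers $\bar\tau_i$ are nonnegative and within a constant factor of each other. Hence all are at least $1/C$.

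**All rows.** W.h.p., $\max_i|\xi_i-b_i|\le\log n$, so (A.9) gives $\Psi_i(\pm(k_a-1))<\Psi_i(0)$. As $\Psi_i$ is concave and $\Psi_i(y_i^*)=f^*\ge\Psi_i(0)$, we get $|y_i^*|<k_a-1$. Thus (A.10) holds for every $i$.

Complementary slackness reads $y_i^*=\Pi_{Y_i}(y_i^*-s_i^*/\bar\tau_i)$, so $y_i^*\approx y_i^\circ$. In particular $|y_i^*|\le C|\xi_i-b_i|+1$. The second quantity in (A.8), restricted to $\mathcal E$, therefore has mean at most $Ce^{-\Lambda^2/C}\approx0$. Markov's inequality finishes the proof. ∎

### A.5. Near-optimal dual points are close to the optimum

**Lemma A.7.** *There is $a=a(K)\in(0,1/500]$ such that w.h.p. every near-optimal $y$ satisfies $\|y-y^*\|\le n^{1/2-a}$.*

*Proof.* Put $d=y-y^*$, $r=c+A^\top y$ and $\Delta=(A^\top d,d)$. Then

$$\varepsilon n\ge f^*-D(y)=\sum_{i\notin T}y_is_i^*+\sum_j\max_{t\in[\ell_j,u_j]}r_j(x_j^*-t),\tag{A.11}$$

and every term is nonnegative. For $j\in B$ the term is at least $|r_j|\min\{x_j^*-\ell_j,u_j-x_j^*\}$. For $j\notin B$ it equals $u_j-\ell_j$ times the distance from $r_j$ to its interval. Conditions 1 and 2 of Lemma A.3 follow as in Lemma A.4, so at most $2\theta n$ coordinates are exposed.

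Let $d_i^-=\max\{-d_i,0\}$ on inequality rows and $d_i^-=0$ on equality rows. Then $d+d^-\in Y$ and $d_i^-\le|y_i^*|$. If $d_i^-\ge3\theta$, then either $y_i^*>\Lambda$, or the coordinate is exposed and $d_i^-\le\Lambda$. By (A.8), $\|d^-\|/\sqrt n\approx0$.

Next,

$$\Gamma(d)=d^\top s^*+\sum_j\max_{t\in[\ell_j,u_j]}(A^\top d)_j(x_j^*-t).$$

The first term and the terms with $j\in B$ also occur in (A.11), so together they are at most $\varepsilon n$. A term with $j\notin B$ exceeds $6K\theta$ only if $r_j$ is exposed or $|r_j^*|>\Lambda$. There are at most $2\theta n+Cn/\Lambda^2=o(n)$ such indices. By Cauchy–Schwarz, $\Gamma(d)\le C\theta n+o(\sqrt n)\|d\|$.

Applying (A.2) to $d+d^-$ and using the Lipschitz bound on $\Gamma$, we get

$$\sqrt n\|d\|/K\le C\theta n+o(\sqrt n)\|d\|+C\sqrt n\|d^-\|.$$

Hence $\|d\|/\sqrt n\approx0$. ∎

With (A.4), this also gives $\kappa_j\approx\bar\kappa_j$.

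### A.6. Fixing variables

Take $a$ from Lemma A.7 and let $|J|\le k_a$. Condition on the columns and costs outside $J$. Apply Lemma A.5 with $\Omega=Y_R$, $\omega=-g$, $V=A_{\cdot J}$ and

$$\psi(y)=-\bar b^\top y+\sum_{j\notin J}\min_{x_j\in[\ell_j,u_j]}x_j(c+A^\top y)_j.$$

The failure probability permits a union bound over all $J$. Write $\tilde y^J=\tilde w(\omega)$.

The dual function of the LP defining $\Phi_J(t)$ is $c_J^\top t+\psi(y)+(\omega+Vt)^\top y$. For $\|t\|_\infty\le k_a$ it differs from $D$ by at most $Ck_a^2\sqrt n$ on $Y_R$. Its maximizers on $Y_R$, with or without regularization, are therefore near-optimal. By Lemma A.7 they lie within $n^{1/2-a}$ of $y^*$, which proves stability.

These maximizers also lie strictly inside the ball of radius $R\sqrt n$. By concavity, the unregularized ones maximize over all of $Y$. LP duality then shows that the restricted LP is feasible and that $\Phi_J(t)=c_J^\top t+W(\omega+Vt)$.

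Since $\omega^\top\Sigma_j\tilde y^J=\kappa_j+O(n^{-a})$, we obtain, for $\|t\|_\infty\le K+1$,

$$\Phi_J(t)=\Phi_J(0)+\sum_{j\in J}\Big[(c_j+A_{\cdot j}^\top\tilde y^J)t_j+\frac{\kappa_j}2t_j^2\Big]+O(n^{-a/4}).$$

Weak duality at $y^*$ gives $\Phi_J(t)\ge f^*+\sum_{j\in J}r_j^*(t_j-x_j^*)$ for all $t\in\mathbb R^J$, with equality at $t=x_J^*$. The slope rule in each coordinate yields

$$c_j+A_{\cdot j}^\top\tilde y^J+\kappa_jx_j^*=r_j^*+O(n^{-a/8}).\tag{A.12}$$

Expanding around $x_J^*$, we conclude that

$$\Phi_J(t)=f^*+\sum_{j\in J}q_j(t_j)+O(k_an^{-a/8}),\qquad k_an^{-a/8}=n^{-a/40}.$$

This is the expansion in Theorem 3.1. The next lemma supplies the lower bound on $\kappa_j$ and so completes the proof.

**Lemma A.8.** *W.h.p., all $\kappa_j\ge1/C$, all $|r_j^*|\le C\log n$, $\sum_{j\in I}\varphi(x_j^*)\ge n/C$, and*

$$\kappa_j\approx\sum_{i\in T}\frac{S_{ij}}{\tau_i},\qquad\tau_i\approx\sum_{j\in B}\frac{S_{ij}}{\kappa_j}\qquad\text{for all }i,j.\tag{A.13}$$

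*Proof.* **Rows.** By Lemmas A.6 and A.7, $\|\hat y-y^\circ\|^2/n\approx0$ on $\mathcal E$. Off $\mathcal E$ we still have $\|\hat y\|\le R\sqrt n$, and $|y_i^\circ|\le C|\xi_i-b_i|$ for the matrices $A$ under consideration. Since $\xi_i-b_i$ has bounded fourth moment, Cauchy–Schwarz and Markov give $\mathbb E_A\|\hat y-y^\circ\|^2/n\approx0$ w.h.p.

Gaussian integration by parts in $g_i$ now yields

$$\bar\kappa_j\approx-\sum_iS_{ij}\mathbb E_A[g_iy_i^\circ]=\sum_i\frac{S_{ij}}{\bar\tau_i}\mathbb P_A[y_i^\circ\ne0].$$

By (A.8), the right side is at least $1/C$.

To replace probabilities by indicators, let $\chi(t)=\min\{1,|t|/\eta\}$. Choose $\eta=n^{-1/C'}$ with $C'$ so large that the preceding errors remain $\approx0$ after division by $\eta$. With $w_i=S_{ij}/\bar\tau_i$,

$$\sum_iw_i\mathbb P_A[y_i^\circ\ne0]\approx\sum_iw_i\mathbb E_A\chi(y_i^\circ)\approx\sum_iw_i\mathbb E_A\chi(\hat y_i)\approx\sum_iw_i\chi(\hat y_i)\approx\sum_iw_i\chi(y_i^*)\approx\sum_{i\in T}w_i.$$

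The five steps use, in order, the bounded density of $g_i$, the mean-square estimate above, Gaussian concentration with (A.3), Lemma A.7, and Lemma A.1. This proves the first equation in (A.13).

**Columns.** Put $\zeta_j=A_{\cdot j}^\top\tilde y^{\{j\}}$. It has sub-Gaussian norm $O(1)$ and is independent of $h_j$ given $A$. By (A.12), w.h.p. $|r_j^*|\le C\log n$, $\|\zeta\|\le C\sqrt n$, and

$$x_j^*=\Pi_{[\ell_j,u_j]}(x_j^*-r_j^*/\bar\kappa_j)\approx x_j^\circ:=\Pi_{[\ell_j,u_j]}\big(-(c_j+\zeta_j)/\bar\kappa_j\big).$$

Since $X$ is bounded, Lemma A.4 gives $\mathbb E_A\|\hat x-x^\circ\|^2/n\approx0$. Integration by parts in $h_j$ gives

$$\bar\tau_i\approx\sum_j\frac{S_{ij}}{\bar\kappa_j}\mathbb P_A[\ell_j<x_j^\circ<u_j].$$

The same five steps, applied to $\chi(\min\{x_j-\ell_j,u_j-x_j\})$ and with $C'$ enlarged if necessary, prove the second equation in (A.13).

**Fractionality.** The bound on $\|\zeta\|$ gives $\sum_{j\in I}\mathbb P_A[|\zeta_j|\le C]\ge|I|/2$. Given such a value of $\zeta_j$, the variable $x_j^\circ$ has density at least $1/C$ on $(\ell_j,\ell_j+1)$. Hence $\sum_{j\in I}\mathbb E_A\varphi(x_j^\circ)\ge n/C$. Since $\varphi$ is $1$-Lipschitz, the three middle steps of the chain transfer this bound to $x^*$. ∎

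## Appendix B. Proof of Theorem 3.2

Let $e\approx0$ be the error bound in Theorem 3.1. Let $G'$ be a node with modified set $J'$, and let $\bar x$ be the projection of $x^*$ onto its box. The convex function $q_j$ is minimized on $[\ell_j,u_j]$ at $x_j^*$. So it is minimized on the range of $x_j$ in $G'$ at $\bar x_j$.

Fix $j$ and put $J=J'\cup\{j\}$. The LP value of $G'$ is the minimum of $\Phi_J$ over the box of $G'$, so it equals

$$f^*+\sum_{j'\in J}q_{j'}(\bar x_{j'})+O(e).\tag{B.1}$$

**Part (b).** Write $z=x^*(G')$. Then $z_J$ attains this minimum, so $\sum_{j'\in J}(q_{j'}(z_{j'})-q_{j'}(\bar x_{j'}))\le2e$. Each term is at least $\kappa_{j'}(z_{j'}-\bar x_{j'})^2/2$. Hence $|z_j-\bar x_j|\le C_1\sqrt e$ for a constant $C_1$.

**Part (a).** Let $j\in I$ and apply (B.1) to the two children. Each gain equals the minimum of $q_j$ on the child's range, minus $q_j(\bar x_j)$, up to $O(e)$.

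Suppose first that $\mathrm{dist}(\bar x_j,\mathbb Z)>C_1\sqrt e$. Then $\bar x_j=x_j^*$ and $r_j^*=0$, and $z_j$ has the same floor and ceiling as $x_j^*$. If $f_j$ is the fractional part of $x_j^*$, the gains are $\kappa_jf_j^2/2+O(e)$ and $\kappa_j(1-f_j)^2/2+O(e)$. Their product is $\approx\kappa_j^2\varphi(z_j)^2/4$.

Otherwise let $p$ be the integer nearest to $\bar x_j$. One child allows $x_j=p$. Either $\bar x_j=p$, or $\bar x_j=x_j^*$ and $r_j^*=0$. In both cases the gain of that child is $O(e)$. The other gain is $O(\log n)$ by Lemma A.8. Thus $\mathrm{SB}(G')_j\approx0\approx\kappa_j^2\varphi(z_j)^2/4$.

**Part (c).** By Lemma A.8, at least $n/C$ indices $j\in I$ have $\varphi(x_j^*)\ge1/C$. One of them lies outside $J'$, and its score is at least $1/C$ by (a) and (b).

The same count shows that every integer-feasible point is at distance at least $\sqrt n/C$ from $x^*$. By Lemma A.4, its cost exceeds $f^*+n^{9/10}$. On the other hand, (B.1) is at most $f^*+Cn^\gamma\log n$. Decreasing $\gamma$ completes the proof. ∎

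## Appendix C. Proofs of Theorem 3.3 and Corollary 3.4

We first replace the variances in (A.13) by the squared entries. This needs an argument because $T$ and $B$ depend on $A$.

**Lemma C.1.** *W.h.p., $|T|=|B|\ge n/C$, and for all $i,j,j'$,*

$$\kappa_j\approx\sum_{i\in T}\frac{A_{ij}^2}{\tau_i},\qquad\tau_i\approx\sum_{j\in B}\frac{A_{ij}^2}{\kappa_j},\qquad\sum_{i\in T}A_{ij}^2A_{ij'}^2\ge\frac1{Cn}.$$

*Proof.* The bound on $|T|$ follows from (A.13).

Let $A'$ be $A$ with one row, or at most two columns, set to zero. Let $(x',y')$ be the regularized saddle point for $(A',b,c)$. It is independent of the removed entries.

If columns are removed, the right side of (A.3) is $O(\log n)$ by the sub-Gaussian tail. If row $i$ is removed, then $|y_i'|\le|b_i|/\lambda$, because $y'$ is the projection of $(A'x'-b)/\lambda$ onto $Y_R$. The right side of (A.3) is then $O(\lambda^{-1}\log n)$. So w.h.p. $\|(x',y')-(\hat x,\hat y)\|\le n^{1/4}$ for all choices of $A'$. Consequently $\|(x',y')-(x^*,y^*)\|/\sqrt n\approx0$.

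Remove column $j$. With $\chi$ as in Lemma A.8, put

$$w_i'=\frac{\chi(y_i')}{\max\{1/C,\,-\sum_kS_{ik}h_kx_k'\}}.$$

These weights are bounded and independent of column $j$. By Lemma A.1 and the closeness just shown,

$$\frac1n\sum_i\big|w_i'-\mathbf 1\{i\in T\}/\tau_i\big|\approx0.$$

Given $w'$, the sum $\sum_i(A_{ij}^2-S_{ij})w_i'$ has independent centered terms, each with $L^{12}$ norm $O(1/n)$. Its twelfth moment is therefore $O(n^{-6})$, and its absolute value is at most $n^{-1/4}$ except with probability $O(n^{-3})$. Since $A_{ij}^2\le\log^2n/n$, we may replace $w_i'$ by $\mathbf 1\{i\in T\}/\tau_i$. With (A.13), this proves the first relation.

The second relation is symmetric. Remove row $i$ and use the weights

$$\frac{\chi(\min\{x_j'-\ell_j,u_j-x_j'\})}{\max\{1/C,\,-\sum_kS_{kj}g_ky_k'\}}.$$

For $j\ne j'$, remove both columns and apply the same argument to the terms $n(A_{ij}^2A_{ij'}^2-S_{ij}S_{ij'})\chi(y_i')$. This gives $n\sum_{i\in T}A_{ij}^2A_{ij'}^2\approx n\sum_{i\in T}S_{ij}S_{ij'}\ge1/C$. The case $j=j'$ follows from the first relation and Cauchy–Schwarz. ∎

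*Proof of Theorem 3.3.* In the coordinates $v^{(\nu)}=\log\kappa^{(\nu)}$, iteration (3.2) reads $v^{(\nu+1)}=\mathcal S(v^{(\nu)})$, where

$$\mathcal S(v)_j=\log\sum_{i\in T}\frac{A_{ij}^2}{\tau_i(v)},\qquad\tau_i(v)=\sum_{j\in B}A_{ij}^2e^{-v_j}.$$

Let $v^*=\log\kappa$. Lemma C.1 gives $\|\mathcal S(v^*)-v^*\|_\infty\approx0$.

The Jacobian of $\mathcal S$ is row-stochastic, and it does not change when a constant is added to $v$. Its entries for $j'\in B$ are

$$\frac{\partial\mathcal S_j}{\partial v_{j'}}=e^{-\mathcal S(v)_j-v_{j'}}\sum_{i\in T}\frac{A_{ij}^2A_{ij'}^2}{\tau_i(v)^2}.$$

Write $\mathrm{osc}(v)=\max_jv_j-\min_jv_j$, and consider the convex set $\{v:\mathrm{osc}(v-v^*)\le\mathrm{osc}(v^*)+1\}$. It contains $v^{(0)}=0$. On this set, Lemma C.1 bounds the displayed entries below by $1/(Cn)$. Since $|B|\ge n/C$, all rows of the Jacobian share mass at least $1/C$. So $\mathcal S$ contracts $\mathrm{osc}$ by a factor $1-1/C$ there. The set is therefore invariant, and

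$$\mathrm{osc}(v^{(\nu)}-v^*)\le Ce^{-\nu/C}+Cn^{-1/C},\qquad\mathrm{osc}(v^{(\nu+1)}-v^{(\nu)})\le Ce^{-\nu/C}.$$

For every $v$ we have $\sum_{j\in B}e^{\mathcal S(v)_j-v_j}=|T|=|B|$. Each increment $v^{(\nu+1)}-v^{(\nu)}$ thus has both a nonnegative and a nonpositive entry, so its sup norm is at most its oscillation. The iterates are therefore bounded and converge. Taking $\rho_\nu=\kappa_1/\kappa_1^{(\nu)}$ proves the theorem. ∎

*Proof of Corollary 3.4.* Initialize variable $j$ with the state $(\mathbf 1\{j\in B\},\ \mathbf 1\{j\in I\}\varphi(x_j^*),\ 1)$ and constraint $i$ with the state $(\mathbf 1\{i\in T\},\ 1)$.

A message is $A_{ij}^2$ times the first entry of the sender's state, divided by the maximum of $1/C$ and its last entry. This is continuous and vanishes when $A_{ij}=0$. Odd layers overwrite the last entry of each constraint with the sum of its incoming messages. Even layers do the same for the variables.

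By Theorem 3.3 the truncation at $1/C$ is inactive, so $2\nu$ layers compute $\kappa^{(\nu)}$. The output is one quarter of the squared product of the last two entries of the variable state.

Theorems 3.2(a) and 3.3 give the error bound, with $\rho=\rho_\nu^2$ and $\nu=\lceil C\log(1/\delta)\rceil$. Theorem 3.2(c) turns it into the relative bound. ∎

## Appendix D. Proof of Proposition 2.3

Here constants depend only on $K_0$. By the minimax theorem, the relaxation is feasible for $b'$ if and only if $\max_{x\in X}y^\top(b'-Ax)\ge0$ for all $y\in Y$. It therefore suffices to show, with probability $1-O(1/n)$, that $\Gamma(y)\ge\sqrt n/C$ for all unit vectors $y\in Y$.

For a fixed unit vector $y$, the variables $\sqrt n(A^\top y)_j$ are independent and sub-Gaussian, with variance at least $1/K_0$. The Paley–Zygmund and Chernoff inequalities give $\|A^\top y\|_1\ge2c_1\sqrt n$ with probability $1-e^{-n/C}$, for some $c_1>0$. When $\|A\|\le C$, this function of $y$ is $C\sqrt n$-Lipschitz. A union bound over supports and nets then gives $\alpha_1>0$ such that, with probability $1-O(e^{-n/C})$,

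$$\|A^\top y\|_1\ge c_1\sqrt n\|y\|\quad\text{for all }y\text{ with at most }\alpha_1n\text{ nonzero entries}.\tag{D.1}$$

**Case 1.** Let $x^\circ$ be the center of $X$. Then $\Gamma(y)\ge\|A^\top y\|_1/(2K_0)-\|b-Ax^\circ\|$. By Chebyshev's inequality, $\|b-Ax^\circ\|\le C\sqrt{\alpha_0n}$ with probability $1-O(1/n)$. Now take $\alpha_0\le\alpha_1$ small and use (D.1).

**Case 2.** Here $y\ge0$, so

$$\Gamma(y)\ge b^\top y+\|A^\top y\|_1\ge\|y\|_1+\|A^\top y\|_1-\|(1-b)_+\|.$$

Removing the $\lfloor\alpha_1n\rfloor$ largest entries of $y$ leaves a vector of Euclidean norm at most $C\|y\|_1/\sqrt n$. So (D.1) gives $\|A^\top y\|_1\ge c_1\sqrt n-C\|y\|_1$. Hence $\|y\|_1+\|A^\top y\|_1\ge2c_2\sqrt n$ for some $c_2>0$. If $\beta_0$ is large, Chebyshev's inequality gives $\|(1-b)_+\|\le c_2\sqrt n$ with probability $1-O(1/n)$. ∎
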